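\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{known}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=2pt,topsep=3pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\muos}{\mu_{\rm os}}
\newcommand{\hmuos}{\widehat{\mu}_{\rm os}}
\newcommand{\tmuos}{\widetilde{\mu}_{\rm os}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\sfe}{\mathsf{e}}
\newcommand{\bV}{\overline{\mathsf{V}}}
\newcommand{\Ltr}{\Lambda^{\rm tr}}
\newcommand{\Lte}{\Lambda^{\rm te}}
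\newcommand{\CG}{\mathcal{G}}
\newcommand{\pto}{\xrightarrow{\rm\;p\;}}

\title{Necessary and sufficient conditions for the consistency of the out-of-source error estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are collected from several sources, the out-of-source error measures how a rule trained on one source performs on another. Afendras and Markatou showed that its cross validation-type estimator is consistent if the number of sources is fixed, the loss is continuous, the trained rules converge and the losses have bounded moments of order greater than two. We remove all four hypotheses and give a criterion that is necessary and sufficient: the total risk of the trained rules must concentrate, and the test losses must satisfy a Lindeberg-type condition. Sufficiency always holds. Necessity holds whenever the error is bounded and the source sizes grow. Both follow from a pair of finite-sample inequalities with absolute constants, and the logarithmic modulus in the converse inequality is of optimal order. We also find the exact worst-case variance of the estimator and identify the source proportions for which it is consistent under every rule. Least squares of arbitrary dimension illustrates the results.
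\end{abstract}

\section{Introduction}
\label{sec.intr}

Prediction rules are often built in one place and used in another. A diagnostic model, for instance, may be fitted to the records of one hospital and applied in hospitals whose patients and equipment differ. If data from several such sources are available, the cost of the transfer can be assessed by training on each source and testing on the others.

\citet{GS2013} analyze cross validation in which the folds are the sources, and \citet{Bernau2014} use pairwise training and testing to compare algorithms across studies. \citet{AM2016} define the \emph{out-of-source} (OOS) error $\muos$ for $k$ sources of unequal sizes and construct an unbiased estimator $\hmuos$ of it. Their main theorem concerns a fixed $k$, fixed source proportions and a continuous loss $L$. It states that $\Var(\hmuos)\to0$, as the total sample size $n$ grows, under two conditions.
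\begin{enumerate}[label=C.\arabic*:,leftmargin=40pt]
\item The rule trained on each source converges in probability to a constant.
\item For some $\theta>0$, the moments of order $2+\theta$ of the losses are bounded in $n$.
\end{enumerate}

Much of the theory of ordinary cross validation relies on algorithmic stability \citep{BE2002} in place of convergence of the rule. \citet{AZ2020} and \citet{BBJM2020} prove central limit theorems under stability and moment conditions, and \citet{Lei2025} surveys this approach. \citeauthor{BBJM2020} allow observations that are not identically distributed, and they characterize asymptotic linearity around the random error of the fitted models. \citet{OS2026} give an exact variance identity for identically distributed data and losses of finite variance. For arbitrary algorithms and losses with second moments, \citet{DLLG2026} find the sharp bound on the mean squared distance between $K$-fold cross validation and the error of the fitted models. The expected error, which is our target, is harder to reach: \citet{LB2024} show that black-box tests about it have little power unless the data set is many times larger than the training set.

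To our knowledge, no necessary and sufficient condition for the consistency of $\hmuos$ is available. We give one. It covers every measurable nonnegative loss with a finite mean, every rule and any number of sources. Its model is the classical criterion of Khinchin and Raikov for the relative stability of sums of independent nonnegative variables \citep[see][]{GK1954}. For $U$-statistics with a fixed kernel, \citet{LZ2000} characterize the strong law of large numbers. Neither result applies here, because the summands of $\hmuos$ are dependent and involve whole training samples through functions that change with $n$. The main difficulty is necessity. Each source is used both for training and for testing, and the fluctuations from these two roles can cancel. We determine how far such a cancellation can go.

Section~\ref{sec.motiv} gives a motivating example, and Section~\ref{sec.frame} fixes the notation. The results are stated in Section~\ref{sec.main}, illustrated in Section~\ref{sec.ill} and discussed in Section~\ref{sec.disc}. Appendix~\ref{app.known} collects auxiliary inequalities, and the proofs are in Appendix~\ref{app.proofs}.

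\section{Motivation}
\label{sec.motiv}

Continuity excludes the zero-one loss, and a fixed $k$ excludes studies that pool many small centers. Conditions C.1 and C.2 can fail even for normal data and the squared error loss.

\begin{example}
\label{ex.ols}
Each of $k$ sources supplies $m$ pairs $Z=(x,y)$. In the $j$th source, $x\sim N_v(0,I)$ and $y=x^\top\beta_j+\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $x$ and $\|\beta_j\|\le B$ for a fixed $B$. The rule is the least squares estimator $\widehat\beta_l$, and the loss is $(y-x^\top\widehat\beta_l)^2$. Suppose that $f=m-v\ge2$. By \citet[Theorem~3.2.12]{Muirhead1982},
\begin{equation}
\label{eq.chi}
T_l\doteq\|\widehat\beta_l-\beta_l\|^2\sim\chi^2_v/\chi^2_{f+1},
\qquad t\doteq\E T_l=v/(f-1),
\end{equation}
where the two chi-squared variables are independent. Unless $v/m\to0$, the fitted coefficients do not approach the true ones. If $v/m\to1$, the mean loss is unbounded. If $f\le3$, the losses, and hence $\hmuos$, have infinite variance. Nevertheless, Example~\ref{ex.ols2} shows that, as $m\to\infty$,
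\[
\hmuos/\muos\pto1\quad\text{if and only if}\quad k(m-v)\to\infty.
\]
\end{example}

Consistency thus depends jointly on the rule, the tails of the loss and the number of sources. An exact criterion has to account for all three.

\section{Framework and notation}
\label{sec.frame}

There are $k\ge2$ sources. The $j$th has index set $S_j$, size $n_j\ge1$, proportion $p_j=n_j/n$ and odds $od_j=p_j/(1-p_j)$. The observations $Z_1,\ldots,Z_n$ are independent, and $Z_i\sim F_j$ for $i\in S_j$. Let $W_l$ consist of the observations of the $l$th source and, for a randomized rule, an independent seed. Thus $W_1,\ldots,W_k$ are independent. The decision rule $\hd_l$ is any measurable function of $W_l$, and $L$ is any jointly measurable nonnegative loss. Limits are taken as $n\to\infty$. Unless we say otherwise, the number of sources, their sizes and distributions, the rules and the loss may all change with $n$.

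For $j\ne l$ let $L_{j;l}=L(Z,\hd_l)$, where $Z\sim F_j$ is independent of $W_l$. The only standing assumption is that $\sfe_{j;l}=\E L_{j;l}$ is finite, so that the OOS error exists. Define
\[
w_{jl}=od_j\,p_l,\qquad q_l=\sum_{j\ne l}w_{jl},\qquad q=\max_l q_l .
\]
Then $\sum_{l\ne j}w_{jl}=p_j$ and $\sum_lq_l=1$, so $q\ge1/k\ge1/n$. The number $q_l$ is the total weight of the $l$th source as a training set. With $\sfe_j=p_j^{-1}\sum_{l\ne j}w_{jl}\sfe_{j;l}$, the OOS error and its estimator \citep{AM2016} are
\begin{equation}
\label{eq.def}
\muos=\sum_{j=1}^kp_j\sfe_j,\qquad
\hmuos=\sum_{i=1}^nY_i,\qquad
Y_i=\frac1n\sum_{l\ne j}\frac{w_{jl}}{p_j}\,L(Z_i,\hd_l)\quad(i\in S_j).
\end{equation}
Note that $nY_i$ is a convex combination of the losses incurred at $Z_i$, and that $\E Y_i=\sfe_j/n$.

The \emph{weighted risk} of the $l$th rule on the other sources is
\[
R_l=\sum_{j\ne l}w_{jl}\int L(z,\hd_l)\,dF_j(z).
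\]
The variables $R_1,\ldots,R_k$ are independent and nonnegative, and their sum $\tmuos$ has mean $\muos$. We also need
\begin{equation}
\label{eq.delta}
\delta=\frac1n\sum_{j=1}^k\sfe_j=\sum_{j=1}^k\frac{p_j\sfe_j}{n_j}\le\frac{\muos}{\min_jn_j}.
\end{equation}
Thus $\delta\to0$ if $\muos$ is bounded and all source sizes tend to infinity. The same is true if the $\sfe_j$ are bounded and $k=o(n)$.

To treat convergence in probability and in mean square together, for $1\le r\le2$ we put
\[
\phi_r(x)=
\begin{cases}
x^2,&|x|\le1,\\
1+\frac2r\,(|x|^r-1),&|x|>1.
\end{cases}
\]
So $\phi_2(x)=x^2$, and $\phi_1$ is Huber's function. The accuracy of the estimator is measured by
\[
D_r=\E\phi_r(\hmuos-\muos).
\]
We have $D_2=\Var(\hmuos)$, and $D_r\to0$ if and only if $\E|\hmuos-\muos|^r\to0$; see Appendix~\ref{app.known}.

\section{Consistency of the OOS error estimator}
\label{sec.main}

\subsection{A necessary and sufficient condition}

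The criterion is the sum of a training term and a test term:
\[
\Lambda_r=\Ltr_r+\Lte_r,\qquad
\Ltr_r=\sum_{l=1}^k\E\phi_r(R_l-\E R_l),\qquad
\Lte_r=\sum_{i=1}^n\E\phi_r(Y_i).
\]
It involves only the marginal distributions of the $R_l$ and the $Y_i$. Let $\omega(x)=x+1/\log(e+1/x)$ for $x>0$, and let $\omega(0)=0$.

\begin{theorem}
\label{th.two}
There is an absolute constant $C$ such that the following hold for every $r\in[1,2]$ and every choice of sources, rules and loss.
\begin{enumerate}
\item $D_r\le120\,\Lambda_r$.
\item If $\muos\le1$, then $\Lambda_r\le C\{\omega(D_r)+\delta\}$.
\end{enumerate}
\end{theorem}

The condition $\muos\le1$ only fixes the unit in which the loss is measured. Example~\ref{ex.sharp} shows that the logarithm in (b) is of the right order and that the term $\delta$ is needed. The main result follows from these inequalities.

\begin{theorem}
\label{th.main}
Let $r\in[1,2]$.
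\begin{enumerate}
\item If $\Lambda_r\to0$, then $\E|\hmuos-\muos|^r\to0$.
\item Suppose that $\muos$ is bounded and $\delta\to0$. Then $\E|\hmuos-\muos|^r\to0$ if and only if $\Lambda_r\to0$. Moreover, $\hmuos-\muos\pto0$ if and only if $\Lambda_1\to0$.
\item Suppose only that $\muos>0$ and $\min_jn_j\to\infty$. Then $\hmuos/\muos\pto1$ if and only if $\Lambda_1$, computed for the loss $L/\muos$, tends to zero.
\end{enumerate}
\end{theorem}

In the setting of \citet{AM2016} the criterion takes a simple form.

\begin{corollary}
\label{cor.fixed}
Let $k$ and $p_1,\ldots,p_k$ be fixed, and let $\muos$ be bounded.
\begin{enumerate}
\item $\Var(\hmuos)\to0$ if and only if, for all $j\ne l$,
\[
\Var(R_l)\to0\quad\text{and}\quad\E L_{j;l}^2=o(n).
\]
\item $\hmuos-\muos\pto0$ if and only if, for all $j\ne l$ and all $\varepsilon>0$,
\[
R_l-\E R_l\pto0\quad\text{and}\quad\E\big[L_{j;l}\one\{L_{j;l}>\varepsilon n\}\big]\to0.
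\]
\end{enumerate}
\end{corollary}

\begin{remark}
\label{rem.recover}
Corollary~\ref{cor.fixed}(a) contains the consistency theorem of \citet{AM2016}. Let $L$ and the $F_j$ be fixed and let $L$ be continuous. Condition C.2 bounds $\muos$ and $\E L_{j;l}^2$. If $\hd_l\pto d_l$, then $L(Z,\hd_l)\to L(Z,d_l)$ in probability, and by C.2 also in mean square. By Jensen's inequality $R_l$ converges in mean square to a constant, so $\Var(R_l)\to0$.

The corollary also shows how far those hypotheses can be relaxed. The rule need not converge, since only one real-valued function of it must concentrate. The second moments may grow at any rate $o(n)$, and for convergence in probability they may be infinite.
\end{remark}

\subsection{The variance of $\hmuos$}

When second moments exist we can be more precise. Put
\[
\bV=\sum_{j\ne l}w_{jl}\Var(L_{j;l}),\qquad\tau^2=\sum_{l=1}^k\Var(R_l).
\]

\begin{theorem}
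\label{th.var}
Suppose that $\bV<\infty$. Then
\begin{enumerate}
\item $\big|\Var(\hmuos)^{1/2}-\tau\big|\le(2\bV/n)^{1/2}$;
\item $\Var(\hmuos)\le(q+1/n)\,\bV$. For every $k$ and all $n_1,\ldots,n_k$, there are distributions, a rule and a loss for which $\bV>0$ and equality holds.
\end{enumerate}
\end{theorem}

If $\bV$ is bounded, as it is under C.2, part (a) gives the rate of convergence. In that case $\Var(\hmuos)=O(1/n)$ exactly when $\tau^2=O(1/n)$, and $\Var(\hmuos)/\tau^2\to1$ when $n\tau^2\to\infty$. The proof uses the decomposition of \citet{Hoeffding1948}. For two folds of identically distributed data, the factor $2$ in (a) is the one found by \citet{DLLG2026}. Here it holds for any number of unequal sources.

\begin{remark}
We do not use the variance formula in Theorem~1(b) of \citet{AM2016}. As printed in the arXiv version, it omits the covariance of $L(Z_i,\hd_l)$ and $L(Z_{i'},\hd_j)$ for $i\in S_j$ and $i'\in S_l$, in which two sources exchange roles. By Remark~\ref{rem.recover}, their consistency theorem is unaffected.
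\end{remark}

\subsection{On consistency for every rule}

For some source proportions no condition on the rule is needed.

\begin{theorem}
\label{th.univ}
Label the sources so that $p_1\ge\cdots\ge p_k$, and let $\rho=\max\{p_1(1-p_1),\,p_2\,od_1\}$. Then $\rho\le q\le3\rho$, and the following hold.
\begin{enumerate}
\item If $\rho\to0$ and the losses $L_{j;l}$ are uniformly integrable over $j$, $l$ and $n$, then $\E|\hmuos-\muos|\to0$, whatever the rules.
\item Let the observations take values in $\{0,1\}$, let the rule be the sample maximum, and let $L(z,d)=|z-d|$. For all source sizes and every statistic $T=T(Z_1,\ldots,Z_n)$, there are $F_1,\ldots,F_k$ such that $\Prob(|T-\muos|\ge q/6)\ge1/2$.
\end{enumerate}
\end{theorem}

For losses in $[0,1]$ this is a dichotomy. If $\rho\to0$, then $\hmuos$ is consistent for every sequence of rules and distributions. Otherwise no estimator has this property, even one that knows the rule. The condition $\rho\to0$ holds if $p_1\to0$. It also holds if $p_1\to1$ and each remaining source is a vanishing fraction of the remaining data. Part (b) rests on a rare-event construction of the kind used by \citet{LB2024}.

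\subsection{On training with several sources}
\label{ssec.order}

Our method also covers rules trained on $s$ sources at a time, where $1\le s\le k-1$. A \emph{procedure of order $s$} is an integrable statistic of the form
\begin{equation}
\label{eq.order}
H=\sum_{i=1}^nY_i,\qquad Y_i=\sum_{A}g_{j,A}(Z_i,W_A)\quad(i\in S_j).
\end{equation}
Here $A$ runs over the subsets of $\{1,\ldots,k\}\setminus\{j\}$ with $s$ elements, $W_A=(W_l)_{l\in A}$, and the $g_{j,A}$ are nonnegative measurable functions. Put
\[
\tH=\sum_{j=1}^kn_j\sum_A\int g_{j,A}(z,W_A)\,dF_j(z),\qquad
\delta=\sum_{j=1}^k\frac1{n_j}\sum_{i\in S_j}\E Y_i .
\]
The estimator $\hmuos$ has order $1$, with $\tH=\tmuos$ and with $\delta$ as in \eqref{eq.delta}. The leave-one-source-out estimator of \citet{GS2013} has order $k-1$.

\begin{theorem}
\label{th.order}
Let $r\in[1,2]$. Suppose that $s$ and $\E H$ are bounded and $\delta\to0$. Then $\E|H-\E H|^r\to0$ if and only if $\E|\tH-\E H|^r\to0$ and $\sum_i\E\phi_r(Y_i)\to0$.
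\end{theorem}

The bound on $s$ cannot be omitted; see Example~\ref{ex.loso}.

\section{Illustrations}
\label{sec.ill}

The following examples can be worked out analytically, so no simulation is needed. The first two apply the criterion, and the last two show the limits of possible improvement.

\begin{example}
\label{ex.mean}
Fix $k$, the $p_j$ and the $F_j$. Let the rule be the sample mean and let $L(z,d)=|z-d|^c$ with $c\ge1$. Suppose that each $F_j$ has a finite moment of order $c$, and denote its mean by $\mu_j$. The sample means converge in $c$th mean, so $L_{j;l}\to|Z-\mu_l|^c$ in mean. Both conditions of Corollary~\ref{cor.fixed}(b) follow, and $\hmuos$ is consistent.

If the moments of order $2c$ are finite, the same convergence holds in mean square, and $\Var(\hmuos)\to0$. These moments are also necessary for that conclusion, because $\E L_{j;l}^2\ge\E|Z-\mu_l|^{2c}$ by Jensen's inequality. For the absolute and squared error losses, \citet{AM2016} assume moments of orders $2+\theta$ and $4+\theta$. Orders $1$ and $2$ suffice for consistency.
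\end{example}

\begin{example}[Example~\ref{ex.ols} continued]
\label{ex.ols2}
Let $m\to\infty$ and put $u_l=\widehat\beta_l-\beta_l$. This vector has mean zero and covariance matrix $I/(f-1)$. Given $W_l$, the loss $L_{j;l}$ is distributed as $(1+\|u_l+\beta_l-\beta_j\|^2)\chi_1^2$. Hence
\[
1+t\le\muos\le1+t+4B^2,\qquad 1+t=(m-1)/(f-1).
\]
The moments of order $5/4$ of $\chi_v^2/v$ and of $(f-1)/\chi^2_{f+1}$ are bounded over $v\ge1$ and $f\ge2$. By \eqref{eq.chi}, so are those of $L_{j;l}/\muos$, and these variables are uniformly integrable. If $k\to\infty$, Theorem~\ref{th.univ}(a) therefore gives $\hmuos/\muos\pto1$.

Now let $k$ be fixed, and apply Corollary~\ref{cor.fixed}(b) to the loss $L/\muos$. Its second condition holds by uniform integrability. For the first, write
\[
k(R_l-\E R_l)=T_l-t+2u_l^\top b_l,\qquad b_l=\beta_l-\frac1{k-1}\sum_{j\ne l}\beta_j .
\]
The variance of $2u_l^\top b_l/(1+t)$ is at most $16B^2(f-1)/(m-1)^2$, which tends to zero. So the first condition is equivalent to $(1+T_l)/(1+t)\pto1$. By \eqref{eq.chi}, this ratio is distributed as
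\[
\frac{\chi_v^2+\chi_{f+1}^2}{m-1}\cdot\frac{f-1}{\chi^2_{f+1}}.
\]
The first factor tends to $1$ in probability, and the second does so exactly when $f\to\infty$. Passing to subsequences along which $k$ is constant or tends to infinity, we conclude that $\hmuos/\muos\pto1$ if and only if $kf\to\infty$.
\end{example}

\begin{example}
\label{ex.sharp}
Let $k=2$, $n_1=m\le n_2$ and $1\le\lambda\le m/2$. An observation of the first source equals $m/(2\lambda)$ with probability $\lambda/m$, and equals $0$ otherwise. All observations of the second source equal $-1$. The rule is the sample mean, and
\[
L(z,d)=\frac{z}{2p_1}\,\one\{z\ge0\}+\frac{(1-d)_+}{2p_2}\,\one\{z<0\}.
\]
Let $N\sim\mathrm{Bin}(m,\lambda/m)$ count the nonzero observations of the first source. Then
\[
\hmuos=\frac{N}{4\lambda}+\frac12\Big(1-\frac N{2\lambda}\Big)_+=\frac12+\frac{(N-2\lambda)_+}{4\lambda}.
\]
The two roles of the first source cancel exactly unless $N>2\lambda$. We have $\muos\le1$ and $\delta\le1/m$. For $i\in S_1$, the variable $Y_i$ equals $1/(4\lambda)$ with probability $\lambda/m$. Using $x_+^2\le2^{x+1}$ and $\E2^N\le e^\lambda$, we obtain
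\[
\Lambda_r\ge\frac1{16\lambda},\qquad D_r\le\Var(\hmuos)\le(e/4)^\lambda\le e^{-\lambda/3}.
\]
There are three consequences.
\begin{enumerate}
\item Fix $\lambda$ and let $m\to\infty$. If Theorem~\ref{th.two}(b) holds with a nondecreasing function $\omega_*$ in place of $\omega$, then $C\omega_*(x)\ge1/\{48\log(1/x)\}$ for $0<x\le e^{-1/3}$. So the order of $\omega$ at zero is optimal.
\item If $\lambda=m/2$, then $D_r=0$ and $\Lambda_r\ge\delta/8$. So the term $\delta$ is needed in Theorem~\ref{th.two}(b). Taking $m=2$ and $n_2\to\infty$ shows that the condition $\delta\to0$ cannot be dropped from Theorem~\ref{th.main}(b).
\item Multiply the loss by $\lambda$, take $m=\lambda^2$, and let $\lambda\to\infty$ through the integers. Then $\Var(\hmuos)\to0$ and $\delta\to0$, while $\Lambda_r\ge\lambda/16$. So the boundedness of $\muos$ cannot be dropped from Theorem~\ref{th.main}(b) either.
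\end{enumerate}
\end{example}

\begin{example}
\label{ex.loso}
Take $k$ sources of size $m$, all uniform on $(0,1)$, and let $k,m\to\infty$. Use the leave-one-source-out estimator, with the sample minimum as the rule and $L(z,d)=n\one\{z<d\}$. Then $Y_i$ is the indicator that $Z_i$ lies below all observations of the other sources. Hence $H\ge1$ almost surely and $\E H=n/(n-m+1)\to1$. It follows that $\E|H-\E H|\to0$ and $\delta\to0$.

Yet both conditions of Theorem~\ref{th.order} fail. Indeed $\sum_i\E\phi_1(Y_i)=\E H\to1$, and $\tH\ge n\min_iZ_i$, which has a standard exponential limit law. The validity of Theorem~\ref{th.main} for every $k$ thus depends on the pairwise form of the OOS estimator.
\end{example}

\section{Discussion}
\label{sec.disc}

For a bounded OOS error and growing sources, the estimator $\hmuos$ can be inconsistent for only two reasons. The total risk of the trained rules may remain random, or individual test losses of order $n$ or larger may carry a nonvanishing part of the mean. Either defect alone destroys consistency. One can nearly mask the other, as in Example~\ref{ex.sharp}, but Theorem~\ref{th.two} shows that the masking is never complete in the limit.

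The criterion depends on the unknown distributions. It is a tool for analyzing a rule, and we do not propose it as a test on data. By contrast, the number $q$ is known from the source sizes. For a loss in $[0,1]$, Theorem~\ref{th.var} gives $\Var(\hmuos)\le(q+1/n)/4$ with no further information. We have not studied limit distributions. Our proof of necessity uses the nonnegativity of the loss, so it does not cover differences between the losses of two rules.

\appendix
\numberwithin{equation}{section}

\section{On moment inequalities for $\phi_r$}
\label{app.known}

Fix $r\in[1,2]$ and write $\phi=\phi_r$. This function is even and convex, with $\phi(0)=0$ and $\phi(x)\le x^2$. Its derivative on $(0,\infty)$ is $2\min(x,x^{r-1})$, which is concave. From the definition,
\begin{equation}
\label{eq.P1}
\min(x^2,|x|^r)\le\phi(x)\le2\min(x^2,|x|^r).
\end{equation}
If $D=\E\phi(X)$, it follows that $D/2\le\E|X|^r\le D+D^{r/2}$. So $\E\phi(X)\to0$ is equivalent to $\E|X|^r\to0$.

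For $c\ge1$ and $x>0$ we have $\phi'(cx)\le c\phi'(x)$. Together with convexity, this gives
\begin{equation}
\label{eq.P2}
c\,\phi(x)\le\phi(cx)\le c^2\phi(x)\quad(c\ge1),\qquad
\phi(x+y)\le2\phi(x)+2\phi(y).
\end{equation}
For $x,y\ge0$ we have $\phi(x-y)\le\phi(x)+\phi(y)$. By Jensen's inequality, for every integrable $X\ge0$ and every $\sigma$-field $\CG$,
\begin{equation}
\label{eq.P3}
\E\phi\big(X-\E[X\mid\CG]\big)\le2\,\E\phi(X).
\end{equation}

We use the following special case of the Topchii--Vatutin inequality.

\begin{known}[\citealp{AR2003}]
\label{th.TV}
Let $\psi$ be even and convex, with $\psi(0)=0$ and a concave derivative on $(0,\infty)$. If $\xi_1,\ldots,\xi_k$ are independent with mean zero, then $\E\psi(\sum_l\xi_l)\le2\sum_l\E\psi(\xi_l)$.
\end{known}

We also need a reverse inequality, which follows from a standard symmetrization.

\begin{lemma}
\label{lem.rev}
If $\xi_1,\ldots,\xi_k$ are independent with mean zero and $\sum_l\E|\xi_l|\le2$, then
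\[
\sum_l\E\phi(\xi_l)\le120\,\E\phi\Big(\sum_l\xi_l\Big).
\]
\end{lemma}

\begin{proof}
Put $D=\E\phi(\sum_l\xi_l)$ and $Q=(\sum_l\xi_l^2)^{1/2}$. Let $X=\sum_l\varepsilon_l\xi_l$, where the $\varepsilon_l$ are independent symmetric signs, independent of the $\xi_l$. By Jensen's inequality, $\E\phi(\sum_{l\in A}\xi_l)\le D$ for every set $A$. Given the signs, $X$ is a difference of two such sums, so $\E\phi(X)\le4D$ by \eqref{eq.P2}.

Given the $\xi_l$, the variable $X$ has second moment $Q^2$ and fourth moment at most $3Q^4$. By H\"older's inequality, its first absolute moment is at least $Q/\sqrt3$. Jensen's inequality and \eqref{eq.P2} now give $\E\phi(Q)\le3\,\E\phi(X)\le12D$.

Let $g(x)=\phi(x)/x^2$ for $x>0$, and let $g(0)=1$. This function equals $1$ on $[0,1]$. By \eqref{eq.P2}, it is nonincreasing and satisfies $g(5x)\ge g(x)/5$. The event $E_l=\{\sum_{l'\ne l}|\xi_{l'}|\le4\}$ is independent of $\xi_l$, and it has probability at least $1/2$ by Markov's inequality. On $E_l$ we have $Q\le5\max(|\xi_l|,1)$, and hence $g(Q)\ge g(|\xi_l|)/5$. Therefore
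\[
\E\phi(Q)=\sum_l\E[\xi_l^2g(Q)]\ge\frac1{10}\sum_l\E\phi(\xi_l).\qedhere
\]
\end{proof}

\section{Proofs}
\label{app.proofs}

We begin with two lemmas on a procedure \eqref{eq.order} of order $s$. Both use a random division of the sources into test sources and training sources. This is a standard decoupling device; see, for example, \citet[Section~6.1]{Vershynin2018}.

Let $\pi=1/(s+1)$ and $\kappa=(1-\pi)^s\ge1/e$. Independently of $W=(W_1,\ldots,W_k)$, form a set $J$ by including each source independently with probability $\pi$. For $i\in S_j$ define
\[
Y_i'=\one\{j\in J\}\sum_{A:\,A\cap J=\varnothing}g_{j,A}(Z_i,W_A).
\]
Then $0\le Y_i'\le\one\{j\in J\}Y_i$, and each term of $Y_i$ is retained in $Y_i'$ with probability $\pi\kappa$. Let $\CG$ be the $\sigma$-field generated by $J$ and $(W_l)_{l\notin J}$. Given $\CG$, the variable $Y_i'$ is zero if $j\notin J$, and is a function of $Z_i$ alone if $j\in J$. So, \emph{given $\CG$, the variables $Y_1',\ldots,Y_n'$ are independent, and they are identically distributed within each source.}

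\begin{lemma}
\label{lem.upper}
$\E\phi(H-\tH)\le30(s+1)\sum_i\E\phi(Y_i)$.
\end{lemma}

\begin{proof}
Let $M=\sum_i(Y_i'-\E[Y_i'\mid\CG])$. For $i\in S_j$,
\[
\E[Y_i'\mid\CG]=\one\{j\in J\}\sum_{A:\,A\cap J=\varnothing}\int g_{j,A}(z,W_A)\,dF_j(z).
\]
Averaging over $J$ gives $\E[M\mid W]=\pi\kappa(H-\tH)$. By \eqref{eq.P2} and Jensen's inequality, $\E\phi(H-\tH)\le(\pi\kappa)^{-2}\E\phi(M)$. Theorem~\ref{th.TV}, applied conditionally on $\CG$, and \eqref{eq.P3} give
\[
\E\phi(M)\le4\sum_i\E\phi(Y_i')\le4\pi\sum_i\E\phi(Y_i).
\]
Finally, $4/(\pi\kappa^2)\le4e^2(s+1)\le30(s+1)$.
\end{proof}

The next lemma is the main step. If one large summand is not too unlikely, then conditional independence makes it possible for many to occur together. In that event $H$ is far above its mean, and the other summands cannot compensate because they are nonnegative.

\begin{lemma}
\label{lem.lower}
Suppose that $\E H\le1$, and let $D=\E\phi(H-\E H)$. There is an absolute constant $C_0$ such that
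\[
\sum_i\E\phi(Y_i)\le C_0(s+1)\,\omega(D)+24\,\delta .
\]
\end{lemma}

\begin{proof}
We may assume that $D<\infty$.

\smallskip\noindent
\emph{Step 1: reduction to tail probabilities.}
Let $\Delta=\E[H\one\{H>2\}]\le1$. On $\{H>2\}$ we have $H-\E H>1$ and $H\le2(H-\E H)$. By \eqref{eq.P1},
\begin{equation}
\label{eq.Delta}
\Delta\le\E[H^r\one\{H>2\}]\le4D.
\end{equation}
For $y\ge0$ we have $\phi(y)\le\min(y,2)^2+2y^r\one\{y>2\}$. Also $\sum_iY_i^r\one\{Y_i>2\}\le H^r\one\{H>2\}$, because the $Y_i$ are nonnegative and $r\ge1$. Hence
\[
\sum_i\E\phi(Y_i)\le8D+\int_0^22a\sum_i\Prob(Y_i>a)\,da .
\]
By Markov's inequality, the range $a<12/n_j$ for the $j$th source contributes at most $(24/n_j)\sum_{i\in S_j}\E Y_i$ to this integral. Therefore
\begin{equation}
\label{eq.reduce}
\sum_i\E\phi(Y_i)\le8D+24\delta+2\int_0^2a\,\nu(a)\,da,\qquad
\nu(a)=\sum_{j:\,n_j\ge12/a}\ \sum_{i\in S_j}\Prob(Y_i>a).
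\end{equation}
Markov's inequality also gives $a\nu(a)\le\E H\le1$.

\smallskip\noindent
\emph{Step 2: large summands survive the random division.}
Fix $a\in(0,2]$. Write $\nu=\nu(a)$ and $h=\lceil12/a\rceil$, so that $h\le14/a$ and $h+1\le16/a$. Call the $j$th source \emph{large} if $n_j\ge h$. These are exactly the sources that appear in $\nu$.

Let $i\in S_j$, and condition on $W$ and on $j\in J$. If $Y_i>0$, the ratio $Y_i'/Y_i$ lies in $[0,1]$ and has mean $\kappa>1/3$. It is therefore at least $1/6$ with probability at least $1/6$. Consequently,
\[
\Prob(Y_i'>a/6)\ge\frac\pi6\,\Prob(Y_i>a).
\]
Let $N$ be the number of indices $i$ in large sources for which $Y_i'>a/6$. Put $\lambda=\E[N\mid\CG]$ and $\lambda_0=\pi\nu/12$. Then $\E\lambda\ge2\lambda_0$, and so
\begin{equation}
\label{eq.lambda}
\E[\lambda\one\{\lambda\ge\lambda_0\}]\ge\lambda_0 .
\end{equation}

\smallskip\noindent
\emph{Step 3: many large summands occur together.}
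Choose $h$ disjoint sets of indices, each containing exactly $\lfloor n_j/h\rfloor\ge n_j/(2h)$ indices from every large source $j$. Given $\CG$, the events $\{Y_i'>a/6\}$ are independent, and they have equal probabilities within each source. Their conditional probabilities therefore add up to at least $\lambda/(2h)$ over each of the $h$ sets. So at least one of these events occurs in a given set with conditional probability at least $1-e^{-\lambda/(2h)}$. Since the sets are disjoint,
\[
\Prob(N\ge h\mid\CG)\ge\big(1-e^{-\lambda/(2h)}\big)^h .
\]
Both $N$ and $\one\{N\ge h\}$ are nondecreasing functions of $N$, so their conditional covariance is nonnegative. Together with \eqref{eq.lambda}, this yields
\[
\E[N\one\{N\ge h\}]\ge\E\Big[\lambda\big(1-e^{-\lambda/(2h)}\big)^h\Big]
\ge\lambda_0\big(1-e^{-\lambda_0/(2h)}\big)^h .
\]
Now $H\ge\sum_iY_i'\ge aN/6$, and $N\ge h$ implies $H>ah/6\ge2$. Hence $\Delta\ge(a/6)\,\E[N\one\{N\ge h\}]$.

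Put $x=\pi a\nu\in[0,1]$. Then $a\lambda_0/6=x/72$ and $\lambda_0/(2h)\ge x/336$. Since $1-e^{-u}\ge u/2$ for $u\in[0,1]$,
\[
\Delta\ge\frac{x}{72}\Big(\frac{x}{672}\Big)^h\ge\Big(\frac{x}{672}\Big)^{h+1}.
\]
As $\Delta\le1$ and $h+1\le16/a$, we have proved that
\begin{equation}
\label{eq.key}
a\,\nu(a)\le672(s+1)\,\Delta^{a/16},\qquad0<a\le2.
\end{equation}

\smallskip\noindent
\emph{Step 4: integration.}
Let $I=\int_0^2a\nu(a)\,da$. If $D=0$, then $I=0$ by \eqref{eq.Delta} and \eqref{eq.key}. If $0<D\le1/32$, then $(4D)^{-2}\ge2/D\ge e+1/D$, and the same two inequalities give
\[
I\le\frac{16\cdot672\,(s+1)}{\log\{1/(4D)\}}\le\frac{32\cdot672\,(s+1)}{\log(e+1/D)}.
\]
If $D>1/32$, then $\log(e+1/D)<4$, so $I\le2\le8/\log(e+1/D)$. Substituting these bounds in \eqref{eq.reduce} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.two}]
Lemma~\ref{lem.upper} with $s=1$ gives
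\begin{equation}
\label{eq.cond}
\E\phi(\hmuos-\tmuos)\le60\,\Lte_r .
\end{equation}
The variables $\xi_l=R_l-\E R_l$ are independent with mean zero, and their sum is $\tmuos-\muos$.

(a) Theorem~\ref{th.TV} gives $\E\phi(\tmuos-\muos)\le2\Ltr_r$. By \eqref{eq.P2} and \eqref{eq.cond}, $D_r\le120\Lte_r+4\Ltr_r$.

(b) Lemma~\ref{lem.lower} with $s=1$ gives $\Lte_r\le2C_0\,\omega(D_r)+24\delta$. Since $\sum_l\E|\xi_l|\le2\muos\le2$, we may apply Lemma~\ref{lem.rev}. With \eqref{eq.P2} and \eqref{eq.cond}, it gives
\[
\Ltr_r\le120\,\E\phi(\tmuos-\muos)\le120\,(2D_r+120\Lte_r).
\]
These two bounds and $D_r\le\omega(D_r)$ prove the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
Part (a) follows from Theorem~\ref{th.two}(a).

For (b), divide the loss by the constant $c=\max(1,\sup_n\muos)$. By \eqref{eq.P2}, this changes $D_r$ and $\Lambda_r$ by factors between $c^{-2}$ and $1$. We may therefore assume that $\muos\le1$. The first equivalence then follows from Theorem~\ref{th.two}, because $\omega(x)\to0$ as $x\to0$.

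For the second equivalence, let $X_n\ge0$ have bounded means. Then $\E|X_n-\E X_n|=2\,\E(\E X_n-X_n)_+$, and $(\E X_n-X_n)_+$ is uniformly bounded. By bounded convergence,
\begin{equation}
\label{eq.scheffe}
X_n-\E X_n\pto0\quad\text{if and only if}\quad\E|X_n-\E X_n|\to0 .
\end{equation}
Apply this to $X_n=\hmuos$.

For (c), apply (b) to the loss $L/\muos$. Its OOS error equals $1$, and the corresponding $\delta$ tends to zero by \eqref{eq.delta}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.fixed}]
By \eqref{eq.delta} we have $\delta\to0$, so Theorem~\ref{th.main}(b) applies. The weights $w_{jl}/p_j$ in \eqref{eq.def} sum to one over $l\ne j$, and each is at least $p_l$. By \eqref{eq.P2} and convexity, for $i\in S_j$ and $l\ne j$,
\[
p_l^2\,\E\phi(L_{j;l}/n)\le\E\phi(Y_i)\le\sum_{l'\ne j}\E\phi(L_{j;l'}/n).
\]
Hence $\Lte_r\to0$ if and only if $n\,\E\phi_r(L_{j;l}/n)\to0$ for all $j\ne l$. For $r=2$ this says that $\E L_{j;l}^2=o(n)$. Since $\Ltr_2=\sum_l\Var(R_l)$, part (a) follows.

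For $r=1$, by \eqref{eq.P1}, the same condition says that $\E[X\min(X/n,1)]\to0$ for each $X=L_{j;l}$. For $0<\varepsilon\le1$,
\[
\varepsilon\,\E[X\one\{X>\varepsilon n\}]\le\E[X\min(X/n,1)]\le\varepsilon\,\E X+\E[X\one\{X>\varepsilon n\}],
\]
and $\E X\le\muos/w_{jl}$ is bounded. So $\Lte_1\to0$ is equivalent to the second condition in (b). By \eqref{eq.scheffe}, $\Ltr_1\to0$ is equivalent to the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.var}]
For $j\ne l$, write the Hoeffding decomposition of $L_{j;l}$ in the independent pair $(Z,W_l)$ as
\[
L(Z,\hd_l)=\sfe_{j;l}+a_{jl}(Z)+b_{jl}(W_l)+c_{jl}(Z,W_l).
\]
The terms $a_{jl}$ and $b_{jl}$ have mean zero, and $c_{jl}$ has conditional mean zero given either argument. Denote their variances by $\alpha_{jl}^2$, $\beta_{jl}^2$ and $\gamma_{jl}^2$. These add up to $\Var(L_{j;l})$.

Let $\bar a_{jl}$ and $\bar c_{jl}$ be the averages of $a_{jl}(Z_i)$ and $c_{jl}(Z_i,W_l)$ over $i\in S_j$. Their variances are $\alpha_{jl}^2/n_j$ and $\gamma_{jl}^2/n_j$. We have $\hmuos-\muos=\sum_jG_j+\sum_{j<l}G_{jl}$, where
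\[
G_j=\sum_{l\ne j}\{w_{jl}\bar a_{jl}+w_{lj}b_{lj}(W_j)\},\qquad
G_{jl}=w_{jl}\bar c_{jl}+w_{lj}\bar c_{lj}.
\]
Here $G_j$ is a centered function of $W_j$, and $G_{jl}$ is a function of $(W_j,W_l)$ with conditional mean zero given either argument. All these variables are therefore mutually orthogonal.

Recall that $\sum_{l\ne j}w_{jl}/n_j=1/n$ and $\sum_{l\ne j}w_{lj}=q_j$. The inequalities of Minkowski and Cauchy--Schwarz give
\begin{align*}
\E G_j^2&\le\Big\{\sum_{l\ne j}\Big(\frac{w_{jl}\alpha_{jl}}{\sqrt{n_j}}+w_{lj}\beta_{lj}\Big)\Big\}^2
\le\Big(\frac1n+q_j\Big)\sum_{l\ne j}\big(w_{jl}\alpha_{jl}^2+w_{lj}\beta_{lj}^2\big),\\
\E G_{jl}^2&\le\Big(\frac{w_{jl}\gamma_{jl}}{\sqrt{n_j}}+\frac{w_{lj}\gamma_{lj}}{\sqrt{n_l}}\Big)^2
\le\frac2n\big(w_{jl}\gamma_{jl}^2+w_{lj}\gamma_{lj}^2\big).
\end{align*}
Summing, and using $q\ge1/n$, we obtain the inequality in (b).

The difference $\hmuos-\tmuos$ has the same expansion without the terms $b_{lj}$. For it, the factor $1/n+q_j$ becomes $1/n$, so $\E(\hmuos-\tmuos)^2\le2\bV/n$. Since $\Var(\tmuos)=\tau^2$, part (a) follows from the triangle inequality.

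For equality in (b), choose $l$ with $q_l=q$. Let the observations of the $l$th source be symmetric signs, with sum $U$, and let all other observations be zero. Let the rule be the sum of the training observations, and let $L(z,d)=|n+z+d|$. The expression inside the absolute value is never negative on these data, so $\hmuos=n+(1/n+q)U$. Hence $\Var(\hmuos)=n_l(1/n+q)^2$, while $\bV=p_l+qn_l=n_l(1/n+q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.univ}]
For $j\ge2$ we have $p_j\le1/2$, so $p_j\le od_j\le2p_j$. Thus $p_1(1-p_1)\le q_1\le2p_1(1-p_1)$ and $q_2\ge p_2\,od_1$. For $l\ge2$ we have $q_l\le p_2\{od_1+2(1-p_1)\}\le3\rho$. This proves that $\rho\le q\le3\rho$.

(a) By \eqref{eq.P2}, $\phi(cx)/c$ is nondecreasing in $c>0$. Jensen's inequality and \eqref{eq.P3} therefore give
\begin{align*}
\Lte_1&\le\sum_{j\ne l}w_{jl}\,n\,\E\phi_1(L_{j;l}/n)\le\frac1q\sum_{j\ne l}w_{jl}\,\E\phi_1(qL_{j;l}),\\
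\Ltr_1&\le2\sum_l\E\phi_1(R_l)\le2\sum_{j\ne l}\frac{w_{jl}}{q_l}\,\E\phi_1(q_lL_{j;l})
\le\frac2q\sum_{j\ne l}w_{jl}\,\E\phi_1(qL_{j;l}).
\end{align*}
The weights $w_{jl}$ sum to one. By \eqref{eq.P1}, for every $u>0$,
\[
\Lambda_1\le6qu^2+6\max_{j\ne l}\E\big[L_{j;l}\one\{L_{j;l}>u\}\big].
\]
Let $n\to\infty$ and then $u\to\infty$, and apply Theorem~\ref{th.main}(a).

(b) Choose $l$ with $q_l=q$, and let $F_j$ be the point mass at $0$ for every $j\ne l$. If $F_l$ is also the point mass at $0$, then $\muos=0$. If $F_l$ is Bernoulli with parameter $1/(2n_l)$, then
\[
\muos\ge q\,\Prob(\hd_l=1)\ge q(1-e^{-1/2})\ge q/3 .
\]
In both cases all observations are zero with probability at least $1/2$. The number $T(0,\ldots,0)$ is at distance at least $q/6$ from one of the two values of $\muos$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.order}]
As in the proof of Theorem~\ref{th.main}, we may assume that $\E H\le1$. If $\E|H-\E H|^r\to0$, then $\sum_i\E\phi_r(Y_i)\to0$ by Lemma~\ref{lem.lower}. Whenever this sum tends to zero, Lemma~\ref{lem.upper} gives $\E|H-\tH|^r\to0$. In that case $H-\E H$ tends to zero in $r$th mean if and only if $\tH-\E H$ does. Both implications follow.
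\end{proof}

\end{document}
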